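# Nash Equilibrium in Local Cross-chain Swaps Can Require Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the swap systems of Chan, Chrobak and Lesani, each party has its own preferences over the outcomes of a cross-chain swap. They proved that deciding whether some safe and live protocol is a strong Nash equilibrium is $\Sigma_2^P$-complete, and stated that Herlihy's protocol is always an ordinary Nash equilibrium. This paper gives a counterexample to the latter statement and determines how far it can be repaired by *local* protocols. In these protocols, as in Herlihy's, parties interact only with their trading partners, and contracts can neither observe other trades nor issue certificates. A strongly connected digraph has a safe and live local protocol that is an exact Nash equilibrium, for every choice of preferences, if and only if it has no cut vertex. For stars, in which one party trades with all others, the paper characterizes the preferences that admit such a protocol. Some $n$-party stars admit one but require $2^{2^{\Omega(n)}}$ rounds, and $2^{2^{O(n)}}$ rounds suffice for every star that admits one. Deciding existence is PSPACE-complete for stars with explicitly listed preferences. The protocols assume ideal signatures, and the lower bounds hold whatever cryptography the parties use.

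## I. Introduction

A cross-chain swap lets parties that do not trust each other trade assets kept on different blockchains. Herlihy [2] modeled a swap as a digraph of asset transfers and gave a protocol for all strongly connected digraphs. For $n$ parties it takes $O(n)$ rounds. It is also *local*: once it starts, each party reads and writes only the contracts on its own arcs. Nobody has to monitor, or have access to, the ledgers used in other people's trades.

Chan, Chrobak and Lesani [1] extended this model to *swap systems*, in which each party ranks its outcomes by its own partial order. They showed that a protocol that no coalition wants to leave may fail to exist, and that deciding its existence is $\Sigma_2^P$-complete. They also offered a weaker guarantee for all preferences: on a strongly connected digraph, no *single* party gains by deviating from Herlihy's protocol.

The following scenario shows a difficulty with that guarantee. Hana, a dealer, has agreed to one trade with Ivo and one with Jun. The first is profitable, the second makes a small loss, and together they are worth doing. If Ivo and Jun hear of each other only through Hana, she can tell Ivo that the swap is going ahead and let Jun believe that it was abandoned. Neither of them is robbed, but Hana does better than by following the protocol. We show that Herlihy's protocol allows exactly this.

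We therefore ask when, and how fast, some other local protocol can be safe, live and a Nash equilibrium. Call such a protocol a *local Nash protocol*. As in [1], these properties must hold without error. We assume that contracts are public and deterministic and that blockchains do not issue proofs of their state. Our protocols use ideal signatures.

We find the digraphs on which the guarantee can be restored for all preferences, and on them a linear number of rounds is enough. Our main result concerns *stars*, where a hub exchanges one asset each way with every other party. Some stars have local Nash protocols, but all of these take doubly exponential time. Informally, a protocol must know at every moment what each of exponentially many sets of parties would do if cut off from the rest. The hub can test these contingency plans against one another, and its preferences can force the whole table of plans through a path exponential in the size of the table.

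The results appear in the following order.

- Section II recalls swap systems and defines local protocols.
- Section III gives the counterexample. It then proves that a strongly connected digraph has local Nash protocols for all preferences exactly when it has no cut vertex.
- Section IV characterizes the stars that have a local Nash protocol, and shows that $2^{2^{O(n)}}$ rounds suffice for them.
- Section V constructs stars that need $2^{2^{\Omega(n)}}$ rounds.
- Section VI proves that existence is PSPACE-complete for stars with explicitly listed preferences.

For a protocol designer, the lesson is that giving up on coalitions does not make swaps with preferences easy. If an intermediary separates the other parties, they should be given a way to communicate around it. With direct links between all parties, $2n$ rounds always give a safe and live Nash equilibrium.

## II. Swap Systems and Local Protocols

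**Swap Systems.** We use the definitions of [1]. A swap system consists of a digraph $\mathcal D=(V,A)$ with $n\ge2$ parties and a preference poset for each party. An arc $(u,v)$ is an asset of $u$ intended for $v$, and it is *triggered* if $v$ ends up with it. An *outcome* of $v$ is a pair $\langle\omega^{in}\mid\omega^{out}\rangle$ listing its triggered incoming and outgoing arcs. In $\mathrm{Deal}_v$ all of them are triggered, and in $\mathrm{NoDeal}_v$ none is.

Write $\omega_1\le\omega_2$ if $\omega_1^{in}\subseteq\omega_2^{in}$ and $\omega_1^{out}\supseteq\omega_2^{out}$. The preferences of $v$ form a partial order $\preceq$ such that

- (p.1) $\mathrm{NoDeal}_v\prec\mathrm{Deal}_v$, and
- (p.2) $\omega_1\le\omega_2$ implies $\omega_1\preceq\omega_2$.

A poset can be specified by *generators*, which are the pairs added to these before taking the transitive closure. An outcome is *acceptable* if it is $\succeq\mathrm{NoDeal}_v$.

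**Properties.** A protocol is *live* if every party $v$ gets an outcome $\succeq\mathrm{Deal}_v$ when all parties follow it. It is *safe* if each party that follows it gets an acceptable outcome, whatever the others do. It is *uniform* if it is live and safe. It is a *Nash equilibrium* if no party, deviating alone, can get an outcome strictly better than the one it gets when everyone follows the protocol. An *atomic* protocol is a uniform protocol that also resists deviations by coalitions.

**Local Protocols.** Two parties are *neighbors* if an arc joins them. A *local protocol with $T$ rounds* has the following form.

- (m.1) An initial setup gives each party an input, such as keys, secrets, hashes and random coins. These inputs may be correlated. After the setup, the prescribed programs are deterministic.
- (m.2) Each pair of neighbors shares a *link*, which is a log that these two parties can read and append to. Its entries are messages, contract creations and submissions to contracts. The entries a party writes in round $t$ depend only on its input and on the entries written on its links before round $t$.
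- (m.3) Whether an arc is triggered is determined by the log of its link after round $T$. An arc is not triggered if its sender never writes on that link.

Thus a contract is a passive, public, deterministic program, as in [3], and it supplies no certificate that could be shown to a third party. Herlihy's protocol and the atomic protocols of [1] are local.

A *local Nash protocol* is a local protocol that is uniform and a Nash equilibrium for every value of the setup. We place no limit on the size of contracts or on computation. In our protocols signatures are unforgeable, and each contract sees only what is submitted to it. In our lower bounds a deviating party only stays silent or runs copies of its prescribed program, so it never breaks any cryptography.

## III. Herlihy's Protocol and Cut Vertices

In Herlihy's protocol [1, Algorithm 1], each party has a secret, and an arc is triggered when all secrets have been presented on it in time, with suitable signatures. A party presents its own secret on its incoming arcs. It learns the other secrets from its outgoing arcs and presents them on its incoming arcs too.

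*Example 1.* Let $h$ have arcs to and from each of $a$ and $b$, and let the only generator be $\mathrm{Deal}_h\prec\langle a\mid a\rangle$. So $h$ would rather trade with $a$ alone.

All four contracts are created, and $a$ and $b$ present their secrets on $(h,a)$ and $(h,b)$. Now $h$ presents all three secrets on $(a,h)$ and nothing on $(b,h)$. Then $(a,h)$ is triggered, and $a$ goes on to trigger $(h,a)$. Party $b$ learns no secret, so both its contracts expire. The outcome of $h$ is $\langle a\mid a\rangle\succ\mathrm{Deal}_h$, and the protocol is not a Nash equilibrium.

*Comment:* The argument in [1, Section IV] follows a path from an unpaid neighbor of the deviating party to a paying one. It needs the parties on that path to conform, but here every such path passes through $h$. The characterization and hardness theorems of [1] do not rely on this argument.

**Forks.** We now describe a family of deviations that applies to every local protocol. Fix a party $h$, and divide the other parties into *branches* $1,\dots,d$ with no arcs between different branches. Write $[d]=\{1,\dots,d\}$.

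A *history* of length $T$ is a sequence $\sigma=(S_1,\dots,S_T)$ with $[d]\supseteq S_1\supseteq\dots\supseteq S_T$. Fix a local protocol with $T$ rounds and a value of its setup. Let $E(\sigma)$ be the execution in which $h$ follows the protocol, while the parties of branch $i$ follow it in the rounds $t$ with $i\in S_t$ and are silent afterwards.

A *fork* consists of a set $J\subseteq[d]$ and a history $\sigma^i=(S^i_1,\dots,S^i_T)$ for each $i\in J$, such that

- (f.1) $i\in S^i_T$, and
- (f.2) if $j\in S^i_t$, then $j\in J$ and $\sigma^j$ has the same first $t-1$ entries as $\sigma^i$.

**Lemma 1.** *For every fork, $h$ has a strategy with the following effect when all other parties follow the protocol. For $i\in J$, all links of the parties in branch $i$ have the same logs as in $E(\sigma^i)$. For $i\notin J$, party $h$ never writes to branch $i$.*

*Proof.* Party $h$ runs one copy of its program for each $i\in J$. The entries that copy $i$ addresses to branch $i$ are really written. Its other entries are recorded only in its own view. Copy $i$ is shown the real entries sent to $h$ by branch $j$ in round $t$ if and only if $j\in S^i_t$.

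We show by induction that, after every round, copy $i$ and branch $i$ have the same views as in $E(\sigma^i)$. Suppose this holds before round $t$. Then both act in round $t$ as in $E(\sigma^i)$. A branch $j\notin S^i_t$ is hidden from copy $i$, and it is also silent in $E(\sigma^i)$. A branch $j\in S^i_t$ acts as in $E(\sigma^j)$. By (f.2), the executions $E(\sigma^j)$ and $E(\sigma^i)$ coincide before round $t$, and branch $j$ is active in round $t$ of both. So it also acts as in $E(\sigma^i)$. ∎

For $R\subseteq[d]$ and $0\le t\le T$, let $\sigma(R,t)$ be the history whose first $t$ entries are $[d]$ and whose other entries are $R$. A *split at time* $t\in\{0,\dots,T\}$ is obtained by partitioning $[d]$ and choosing $t_R\in\{t-1,t\}$ for each part $R$. The members of $R$ get the history $\sigma(R,t_R)$, or are left out of $J$ if $t_R=-1$.

Every split is a fork. Indeed, the members of a part share their history. An entry $[d]$ among the first $t_R$ entries has position at most $t$, and in that case all branches are in $J$ and have $[d]$ as their first $t-1$ entries.

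**Characterization.** A *cut vertex* of $\mathcal D$ is a vertex whose removal disconnects the underlying undirected graph.

**Theorem 1.** *Let $\mathcal D$ be strongly connected. Every swap system with digraph $\mathcal D$ has a local Nash protocol if and only if $\mathcal D$ has no cut vertex. In that case one protocol with $2n$ rounds works for all preferences.*

*Proof.* $(\Rightarrow)$ Suppose $h$ is a cut vertex, and divide the other parties into two nonempty branches. The subgraph $\mathcal D_i$ induced by $h$ and branch $i$ is strongly connected. Let $\delta_i$ be the outcome of $h$ in which exactly its arcs in $\mathcal D_i$ are triggered. Give $h$ the generators $\mathrm{Deal}_h\prec\delta_1$ and $\mathrm{Deal}_h\prec\delta_2$, and give the other parties none. This defines a poset, since neither $\delta_i$ is $\le\mathrm{Deal}_h$ or $\le\mathrm{NoDeal}_h$.

For each vertex of $\mathcal D_i$, including $h$, an acceptable outcome that contains an outgoing arc in $\mathcal D_i$ contains all of its incoming arcs in $\mathcal D_i$. Consider any uniform local protocol. By safety and strong connectivity, if $h$ and branch $i$ conform, then either all arcs of $\mathcal D_i$ are triggered or none is. By the same reasoning, none is triggered if branch $i$ conforms and $h$ never writes to it.

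Let $e_i(t)=1$ if the arcs of $\mathcal D_i$ are triggered in $E(\sigma(\{i\},t))$, and let $e_i(t)=0$ otherwise. Put $e_i(-1)=0$. Liveness gives $e_1(T)=e_2(T)=1$, so $h$ gets $\mathrm{Deal}_h$ when everyone conforms.

Take the least $t$ for which some $e_i(t)=1$, say $e_1(t)=1$. Then $e_2(t-1)=0$. Apply Lemma 1 to the split with $t_{\{1\}}=t$ and $t_{\{2\}}=t-1$. It gives $h$ the outcome $\delta_1\succ\mathrm{Deal}_h$, so the protocol is not a Nash equilibrium.

$(\Leftarrow)$ We use deadlines that grow with the number of signatures, following [6, 5]. A *claim of weight* $j\ge1$ consists of signatures on "ready" by all $n$ parties and signatures on "commit" by $j$ different parties. It is *timely* if it is submitted by round $n+j$. Each contract triggers its arc exactly when either end of the arc submits a timely claim.

In round 1, the parties create their outgoing contracts. In round 2, each party whose incoming contracts are all correct signs "ready" and sends this to its neighbors. These signatures are forwarded through round $n$.

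A party *commits*, at most once, by adding its own "commit" signature and submitting the resulting claim to all its incoming and outgoing contracts. It commits in round $n+1$ if it holds all "ready" signatures. If it has not yet committed and sees a timely claim on one of its contracts, it commits in the next round by extending that claim. The weight goes up by one, so the new claim is timely. The protocol ends with round $2n$.

A conforming party that commits has signed "ready", so all its contracts are correct and it gets Deal. A conforming party that never commits gives nothing away. This proves safety. If everyone conforms then everyone commits, which proves liveness.

Suppose only $v$ deviates. When a conforming party commits, so do its conforming neighbors. Since $\mathcal D-v$ is connected, either all parties other than $v$ commit or none does. In the first case $v$ gets $\mathrm{Deal}_v$, and in the second it receives nothing. ∎

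*Comment:* If all pairs of parties have links and also send their claims over them, the same protocol is a uniform Nash equilibrium on every digraph. So locality is needed for all our lower bounds.

## IV. A Characterization of Stars with Local Nash Protocols

Theorem 1 leaves open which preferences can be accommodated when there is a cut vertex. We answer this for the simplest such digraphs.

**Stars.** A *star* is a swap system with a hub $h$, leaves $1,\dots,d$, and arcs $(h,i)$ and $(i,h)$ for each leaf $i$. Thus $n=d+1$, and each leaf is a branch. The trade with leaf $i$ ends in one of four *states*:

| State | $\bot$ | $0$ | $1$ | $\top$ |
|---|---|---|---|---|
| Triggered arcs | only $(h,i)$ | neither | both | only $(i,h)$ |

Conditions (p.1) and (p.2) force each leaf to have the preferences $\top\prec0\prec1\prec\bot$. So a star is specified by the poset of its hub.

An outcome of the hub is a vector in $\{\bot,0,1,\top\}^d$, with $\mathrm{NoDeal}_h=\mathbf 0$ and $\mathrm{Deal}_h=\mathbf 1$. The order $\le$ is coordinatewise, with $\bot$ least, $\top$ greatest, and $0$ and $1$ incomparable. Call an outcome *tempting* if it is $\succ\mathbf 1$. The acceptable outcomes and the tempting outcomes both form upward closed sets under $\le$.

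**Rules.** A *rule of length* $T\ge1$ maps each history $\sigma=(S_1,\dots,S_T)$ to an outcome $f(\sigma)$ such that $f(\sigma)_i=\top$ exactly when $i\notin S_T$. The *outcome of a fork* has coordinate $f(\sigma^i)_i$ for $i\in J$, and coordinate $0$ for $i\notin J$. The rule is *sound* if

- (r.1) $f([d],\dots,[d])=\mathbf 1$,
- (r.2) every $f(\sigma)$ is acceptable to the hub, and
- (r.3) no fork has a tempting outcome.

**Theorem 2.** *A star has a local Nash protocol if and only if it has a sound rule. A protocol with $T$ rounds gives a sound rule of length $T$, and a sound rule of length $T$ gives a protocol with $2T+4$ rounds.*

*Proof.* $(\Rightarrow)$ Fix a value of the setup. For $i\in S_T$, let $f(\sigma)_i$ be the state of leaf $i$ in $E(\sigma)$. This is not $\top$, by safety for that leaf. Set the other coordinates to $\top$.

When everyone conforms, liveness for the leaves makes the outcome $\le\mathbf 1$, and liveness for the hub makes it $\succeq\mathbf 1$. This gives (r.1). The hub's outcome in $E(\sigma)$ is acceptable and is $\le f(\sigma)$, which gives (r.2). A conforming leaf to which the hub never writes ends in state $0$, by (m.3) and safety. So Lemma 1 lets the hub obtain the outcome of any fork, and (r.3) follows.

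$(\Leftarrow)$ Let $f$ be sound. We describe the contracts first and then the parties.

In round 1 the hub creates its contracts. In round 2 each leaf creates its contract if the hub's contract to it is correct, and otherwise stops. Steps $t=0,\dots,T$ follow, each taking two rounds. In step $t$, each of the two contracts of leaf $i$ separately expects an *announcement* signed by the hub, and then a *reply* from the leaf. It records the first valid submission of each kind.

- In step 0, the announcement is either "cancel" or the empty history. After "cancel" the contract expects nothing more.
- In step $t\ge1$, the announcement is a history $(S_1,\dots,S_t)$ that extends the previous one and has $i\in S_t$. It must come with the signature of every $j\in S_t$ on $(S_1,\dots,S_{t-1})$.
- The reply is the signature of leaf $i$ on the announced history.

A contract is *running* while it is not cancelled and no expected submission has been missed. After the last round, it disposes of its asset by the first clause that applies.

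- (k.1) If the leaf has submitted two different announcements signed by the hub for the same step, the asset goes to the leaf.
- (k.2) If a submission was missed, the asset goes to the counterparty of whoever missed first.
- (k.3) If the contract was cancelled, the asset returns to its sender.
- (k.4) Otherwise the asset goes where the state $f(\sigma)_i$ puts it, for the last announced history $\sigma$.

A conforming hub cancels all contracts if some leaf's contract is missing or incorrect. Otherwise it announces the empty history. In step $t\ge1$ it lets $S_t$ be the set of leaves that still have a running contract, and it announces $(S_1,\dots,S_t)$ on all running contracts. The replies of step $t-1$ provide the signatures it needs.

A conforming leaf checks whether its two contracts record different announcements in the same step. If they do, it submits both announcements to both contracts and stops. Otherwise it replies on its running contracts. Thus it signs at most one history in each step, and each extends the previous one.

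*Claim 1: Suppose leaf $i$ conforms. Its state is $\le0$ if it signs no history. It is $\bot$ if it signs some history but none of length $T$. It is $\le f(\sigma)_i$ if it signs a history $\sigma$ of length $T$.*

In the first case the leaf keeps its own asset. In the second case neither contract was cancelled, so either (k.1) applies or the hub missed first on both contracts. In the third case each contract either runs to the end with history $\sigma$ or is awarded to the leaf by (k.2).

*Claim 2: Suppose the hub conforms. Its outcome is $\ge\mathbf 0$ if it cancels. Otherwise its outcome is $\ge f(\sigma)$, where $\sigma$ is its final history.*

Clause (k.1) never applies, and the hub never misses first. So if it cancels, it keeps its assets. Otherwise each contract either runs to the end with history $\sigma$ or is awarded to the hub. Both contracts of a leaf outside $S_T$ are awarded to the hub.

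By Claim 1 a conforming leaf never ends in state $\top$. By Claim 2 and (r.2), a conforming hub gets an acceptable outcome. So the protocol is safe, and it is live by (r.1).

Suppose only leaf $i$ deviates. Then the hub cancels, or $i\notin S_T$, or the history is $([d],\dots,[d])$. By Claim 2 the state of $i$ is not $\bot$ in any of these cases, so $i$ does not gain.

Suppose only the hub deviates. Let $J$ be the set of leaves that sign some history. For $i\in J$, let $\sigma^i$ be the longest history signed by $i$, padded to length $T$ with entries $\{i\}$. Condition (f.1) is immediate, and the signatures required in announcements give (f.2). By Claim 1, the hub's outcome is $\le$ the outcome of this fork. By (r.3), it is not tempting. ∎

*Example 2 (Example 1 continued).* Number $a$ and $b$ as leaves 1 and 2. Take $T=1$ and
$$f(\{1,2\})=(1,1),\quad f(\{1\})=(0,\top),\quad f(\{2\})=(\top,1),\quad f(\emptyset)=(\top,\top).$$
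In a fork, leaf 1 has state $1$ only if $2\in J$, and then leaf 2 has state $1$ as well. The fork outcomes are $(0,0)$, $(0,1)$ and $(1,1)$, and none is tempting. So this star has a local Nash protocol, although Herlihy's protocol is not one.

**The Length of Rules.** To bound the length of a shortest sound rule, we view rules as trees. In a *rule tree*, each node is labeled by a subset of $[d]$. An internal node labeled $S$ has one child labeled $S'$ for each $S'\subseteq S$. A terminal node labeled $S$ carries an acceptable outcome that is $\top$ exactly outside $S$, and that is $\mathbf 1$ if $S=[d]$. The rules satisfying (r.1) and (r.2) are the finite rule trees with root label $[d]$ and all terminals at the same positive depth.

For a node $\nu$ labeled $S$ and a set $R\subseteq S$, define $O_\nu(R)\subseteq\{\bot,0,1\}^R$ as follows. If $\nu$ is terminal, $O_\nu(R)$ contains only the restriction of its outcome to $R$. Otherwise
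$$O_\nu(R)=\bigcup\ O_{\nu_1}(R_1)\times\dots\times O_{\nu_k}(R_k).\tag{1}$$
The union ranges over all partitions of $R$ into nonempty parts $R_1,\dots,R_k$, and all distinct children $\nu_1,\dots,\nu_k$ such that the label of $\nu_j$ contains $R_j$ and is contained in $R$.

This recurrence restates (f.1) and (f.2). If $R$ is the set of all leaves whose histories lead to $\nu$, then the next entry of each of them contains that leaf and is a subset of $R$. Hence the outcomes of forks are exactly the vectors of $O_{\rm root}(J)$, for $J\subseteq[d]$, completed with zeros.

The *type* of $\nu$ consists of its label and all the sets $O_\nu(R)$. Condition (r.3) depends only on the type of the root.

**Lemma 2.** *If a star has a sound rule, then it has one of length at most $(d+1)\,2^{4^d}$.*

*Proof.* Since $\sum_{R\subseteq[d]}3^{|R|}=4^d$, there are at most $2^{4^d}$ types for each label. By (1), the type of an internal node is determined by its label and the types of its children. So if a node has a proper descendant of the same type, we can replace its subtree by that of the descendant without changing the type of the root. Repeat this while possible. A path from the root has at most $d+1$ different labels, so the resulting depth is at most $(d+1)2^{4^d}$.

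It remains to bring the terminals to a common depth. A terminal with outcome $z$ can be turned into an internal node whose child labeled $S'$ carries $z$ with the coordinates outside $S'$ raised to $\top$. These outcomes are acceptable, and the type of the node is unchanged. ∎

## V. A Doubly Exponential Lower Bound

**Theorem 3.** *For every sufficiently large $n$, there is an $n$-party star that has a local Nash protocol, but for which every local Nash protocol takes $2^{2^{\Omega(n)}}$ rounds. Every $n$-party star that has a local Nash protocol has one with $2^{2^{O(n)}}$ rounds.*

The second statement follows from Theorem 2 and Lemma 2. For the first, we encode a formula with $N$ variables in a star with only $O(\log N)$ leaves.

**Solution Graphs.** The *solution graph* of a CNF formula has the satisfying assignments as vertices. Two of them are adjacent if they differ in one variable. We use two results of Gopalan, Kolaitis, Maneva and Papadimitriou [8, Sections 2 and 3.3].

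- (g.1) It is PSPACE-complete to decide whether two given solutions of a 3-CNF formula are connected in its solution graph.
- (g.2) There are 3-CNF formulas with $m$ variables that have two solutions at a finite distance $2^{\Omega(\sqrt m)}$.

Call a CNF formula $\varphi$ *normal* if the all-0 and all-1 assignments satisfy it, and its variables are colored with 11 colors so that the variables of each clause have different colors. Let $\operatorname{dist}(\varphi)$ be the distance between these two assignments in the solution graph, which may be infinite.

**Lemma 3.** *Given a 3-CNF formula $\psi$ with $m$ variables and two solutions $s,s'$, one can construct in polynomial time a normal formula $\varphi$ with at most $22m$ variables and the following properties. The value $\operatorname{dist}(\varphi)$ is finite exactly when $s$ and $s'$ are connected, and it is at least their distance.*

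*Proof.* By negating variables, assume that $s$ is all 0. For each variable $x$ with $s'(x)=0$, substitute $x'\wedge\neg x''$ for $x$. Each clause now depends on at most six variables, so the result can be written as a CNF formula $\psi'$ whose clauses each have at most six literals, on different variables.

The all-0 and all-1 assignments of $\psi'$ decode to $s$ and $s'$, and a path for $\psi'$ decodes to a walk for $\psi$ that is no longer. Conversely, a path from $s$ to $s'$ lifts by keeping $x'=x$ and $x''=0$. At its end we flip each $x''$ and then $x'$, which does not change the decoded assignment.

Next, make eleven copies of each variable of $\psi'$, one of each color. For every clause of $\psi'$ and every choice of different colors for its variables, put the clause on those copies into $\varphi$. Then $\varphi$ is normal.

Decode an assignment of $\varphi$ by majority. Each variable has at least six copies with its majority value, so for any clause of $\psi'$ we can greedily choose such copies with different colors. Therefore solutions decode to solutions, and paths decode to walks that are no longer. Conversely, a flip in $\psi'$ is simulated by flipping the copies one at a time. This keeps $\varphi$ satisfied, because each clause contains at most one of these copies. ∎

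**Lemma 4.** *Let $\varphi$ be a normal formula with $N\ge1$ variables, and let $b=\lceil11\log_2(N+1)\rceil$. For every $d\ge92b+4$ there is a star with $d$ leaves such that*

1. *if it has a sound rule of length $T$, then $\operatorname{dist}(\varphi)\le(T+1)N$, and*
2. *if $\operatorname{dist}(\varphi)$ is finite, then it has a sound rule.*

*The hub's poset can be listed in time polynomial in $2^d$ and the size of $\varphi$.*

*Proof.* Each variable will be represented by a set of leaves. Its value at time $t$ will be what these leaves do if they are cut off at time $t$. The sets overlap heavily, but those of a single clause are disjoint, so the hub can test a clause with a split.

**Cells.** A *scope* is a nonempty set of variables of different colors. There are at most $(N+1)^{11}\le2^b$ scopes. Give each scope $X$ its own string $w\in\{0,1\}^b$, and put
$$Q_X=\{(r,w_r):r\in[b]\}\subset B,\qquad\text{where }B=[b]\times\{0,1\}.$$
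For different scopes $X$ and $Y$, the set $Q_X\setminus Q_Y$ is nonempty.

Divide the leaves into $46b+2$ *sites*, each with at least two leaves. The sites are named by two *markers* $m_1,m_2$, by the elements of $B$, and by the elements of $[11]\times B\times\{1,2\}$. We identify a set of sites with the set of their leaves.

For a variable $x$ of color $c$, let $R_x=\{c\}\times Q_{\{x\}}\times\{1,2\}$. For a scope $X$, let $R_X=\bigcup_{x\in X}R_x$, and define two *fillers*:
$$F^1_X=\{m_1\}\cup Q_X\cup\big(([11]\times B\times\{1\})\setminus R_X\big),$$
$$F^2_X=\{m_2\}\cup(B\setminus Q_X)\cup\big(([11]\times B\times\{2\})\setminus R_X\big).$$
The *$X$-cells* are these two fillers and the sets $R_x$ for $x\in X$. They partition $[d]$. A *cell* is an $X$-cell for some scope $X$.

*Claim 1: Each filler of $X$ shares a site with every cell that is not an $X$-cell.*

Let $y\notin X$ have color $c$. If $X$ has a variable $x$ of color $c$, choose $q\in Q_{\{y\}}\setminus Q_{\{x\}}$. Otherwise choose any $q\in Q_{\{y\}}$. Then $(c,q,e)\in R_y\cap F^e_X$ for $e=1,2$. For a scope $Y\ne X$, the fillers $F^e_X$ and $F^e_Y$ share $m_e$. Also, $F^1_X\cap F^2_Y\supseteq Q_X\setminus Q_Y$ and $F^2_X\cap F^1_Y\supseteq Q_Y\setminus Q_X$. This proves the claim.

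**Patterns.** In a vector of $\{0,1\}^d$, a site *shows the symbol* $0$ if all its leaves have state $0$, and the symbol $1$ if all have state $1$. It shows the symbol $\diamond$ if its first leaf has state $1$ and the others have state $0$.

An *$X$-pattern* assigns one of these three symbols to each $X$-cell. It defines the vector in which every site shows the symbol of its cell. The symbol of $R_x$ is also called the symbol of $x$. An $X$-pattern is *legal* if it is all $0$, or all $1$, or satisfies the following three conditions.

- (l.1) The fillers are not both $0$ and not both $1$.
- (l.2) Some variable of $X$ has a symbol other than $\diamond$.
- (l.3) No clause of $\varphi$ has all its variables in $X$ with symbols in $\{0,1\}$ that make it false.

The all-0 and all-1 patterns also satisfy (l.2) and (l.3). A vector of $\{0,1\}^d$ is *legal* if a legal pattern of some scope defines it, and *illegal* otherwise.

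*Claim 2: If a legal vector $v$ shows one symbol $s$ throughout a filler of $X$, then $v$ is defined by a legal $X$-pattern.*

Suppose $v$ is defined by a legal $Y$-pattern with $Y\neq X$. By Claim 1, every $Y$-cell that is not an $X$-cell has symbol $s$. This includes both fillers of $Y$. If $s\in\{0,1\}$, then (l.1) fails, so $v$ is $\mathbf 0$ or $\mathbf 1$ and we are done. If $s=\diamond$, then $v$ shows $\diamond$ everywhere outside the cells $R_x$ with $x\in X\cap Y$. So $v$ is defined by an $X$-pattern whose fillers are $\diamond$, and whose variables with symbols $0$ and $1$ are the same as in the $Y$-pattern. That pattern is legal, which proves the claim.

**Preferences.** Let $\mathcal A$ be the set of outcomes in which every cell that contains a leaf in state $\bot$ also contains a leaf in state $\top$. Let $\mathcal U$ be the set of outcomes that are $\ge$ some illegal vector. Define $\omega\preceq\omega'$ to hold if
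$$\omega\le\omega',\qquad\text{or}\qquad\omega\le\mathbf 0\text{ and }\omega'\in\mathcal A,\qquad\text{or}\qquad\omega\le\mathbf 1\text{ and }\omega'\in\mathcal U.$$

Both sets are upward closed, and $\mathcal A$ contains $\{0,1\}^d$ and hence $\mathcal U$. The only member of $\mathcal A$ that is $\le\mathbf 0$ is $\mathbf 0$ itself. No member of $\mathcal U$ is $\le\mathbf 0$ or $\le\mathbf 1$.

It follows that a $\preceq$-chain that enters $\mathcal A$ stays there, and one that enters $\mathcal U$ stays there and continues only by the first alternative. This gives transitivity. It also shows that a cycle cannot use the third alternative. A cycle that uses the second lies in $\mathcal A$ and passes through $\mathbf 0$. Within $\mathcal A$, only $\mathbf 0$ is $\preceq\mathbf 0$, so that cycle is constant. Thus $\preceq$ is a partial order, and it satisfies (p.1) and (p.2).

This poset can be listed in the stated time. Its acceptable outcomes are those of $\mathcal A$. An outcome with no coordinate $\top$ is tempting exactly when it is an illegal vector of $\{0,1\}^d$.

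**From a rule to a path.** Let $f$ be a sound rule of length $T$. For a cell $R$ and $0\le t\le T$, let $y_t(R)$ be the restriction of $f(\sigma(R,t))$ to $R$. It has no coordinate $\top$, so by (r.2) it has no coordinate $\bot$. Let $y_{-1}(R)$ be all $0$. By (r.1), $y_T(R)$ is all $1$.

For a scope $X$ and $0\le t\le T$, a *mixture* is a vector that equals $y_{t-1}(R)$ or $y_t(R)$ on each $X$-cell $R$. Every mixture is the outcome of a split at time $t$. By (r.3), it is legal.

We show by induction on $t$ that every $y_t(R)$ shows one symbol throughout $R$. This holds for $t=-1$. For $t\ge0$, choose $X$ so that $R$ is an $X$-cell. Take the mixture that uses time $t$ on $R$ and time $t-1$ elsewhere. At least one filler of $X$ differs from $R$, and by induction it shows one symbol throughout. Claim 2 then says that the mixture is defined by an $X$-pattern, which completes the induction.

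Claim 2 now shows that every mixture for $X$ is defined by a legal $X$-pattern. Let $a_t(x)$ be the symbol of $y_t(R_x)$. Taking $X=\{x\}$ in (l.2) gives $a_t(x)\in\{0,1\}$, so $a_t$ is a truth assignment.

Next take $X$ to be the set of variables of a clause. By (l.3), the clause is satisfied by every assignment that takes each value from either $a_{t-1}$ or $a_t$. This holds for all clauses, so $a_{t-1}$ and $a_t$ are at distance at most $N$ in the solution graph. As $a_{-1}$ is all 0 and $a_T$ is all 1, we get $\operatorname{dist}(\varphi)\le(T+1)N$.

**From a path to a rule.** Suppose that $\operatorname{dist}(\varphi)$ is finite. The rule will follow a path of solutions for as long as no leaf is cut off. The main difficulty arises when a surviving set contains both markers. Such a set may not determine which scope the hub is testing. It will therefore change all its symbols to $\diamond$, first those of the variables and then those of the fillers.

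A *configuration* assigns a symbol to every variable and to both markers. It induces an $X$-pattern for each scope $X$, with $F^e_X$ taking the symbol of $m_e$. Define configurations $\alpha_0,\dots,\alpha_L$ as follows. Start with all symbols $0$ and change $m_1$ to $1$. Then move the variables along a path of solutions to all 1, and finally change $m_2$ to $1$. Put $K=L+1$ and $\alpha_K=\alpha_L$. Consecutive configurations differ in at most one place, and all of them induce legal patterns.

Let $T=(d+1)K+1$. Consider a history $\sigma=(S_1,\dots,S_T)$, and put $S_0=[d]$. Call step $t$ *quiet* if $S_t=S_{t-1}$. Let $\tau$ be the first step that completes a run of $K$ consecutive quiet steps. At most $d$ steps are not quiet, so $\tau\le T-1$.

Associate with $\sigma$ a configuration that starts as $\alpha_0$. It changes only at quiet steps $t\le\tau$, by the following updates.

- (u.1) If $S_t=[d]$, the configuration becomes $\alpha_t$.
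- (u.2) Suppose $S_t\ne[d]$, the set $S_t$ contains both markers, and the markers have symbols $(1,0)$. If some variable is not $\diamond$, then all variables become $\diamond$. Otherwise both markers become $\diamond$.

Let $\alpha(\sigma)$ be the final configuration. If $S_\tau$ contains both markers, then $\alpha(\sigma)$ uses just one symbol. Indeed, if $S_\tau=[d]$, it is $\alpha_K$. Otherwise the updates (u.1) either end at $\alpha_0$ or $\alpha_L$, which then never changes, or leave the markers at $(1,0)$. In the latter case, the last $K\ge2$ quiet steps ensure that every symbol becomes $\diamond$.

Define a vector $z(\sigma)$ on $S_\tau$ as follows. If $S_\tau$ is a union of $X$-cells for some $X$, restrict to $S_\tau$ the vector of the $X$-pattern induced by $\alpha(\sigma)$. If there is no such $X$, let $z(\sigma)$ be all $0$. The choice of $X$ does not matter:

- If $S_\tau$ contains both markers, then $\alpha(\sigma)$ uses one symbol.
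- If it contains exactly one marker, then this marker and $S_\tau\cap B$ determine $X$.
- If it contains neither, then it is a union of sets $R_x$ of different colors, and it determines these variables.

The rule is
$$f(\sigma)_i=\begin{cases}\top&\text{if }i\notin S_T,\\ z(\sigma)_i&\text{if }i\text{ lies in a cell contained in }S_T,\\ \bot&\text{otherwise.}\end{cases}$$
Condition (r.1) holds because $\alpha_K$ is all 1. Condition (r.2) holds because a cell with no $\top$ is contained in $S_T$, and so has no $\bot$.

For (r.3), consider a fork with outcome $v$. It has no coordinate $\top$. If it has a coordinate $\bot$, it is not tempting. So assume $v\in\{0,1\}^d$. We must show that $v$ is legal.

If $J\ne[d]$, then by (f.2) no history in the fork has an entry $[d]$. All configurations stay at $\alpha_0$, and $v=\mathbf 0$. From now on assume $J=[d]$.

Let $G^i_t$, the *group* of leaf $i$ at time $t$, be the set of leaves whose histories have the same first $t$ entries as $\sigma^i$. The groups at time $t$ partition $[d]$ and refine those at time $t-1$. Conditions (f.1) and (f.2) give $G^i_t\subseteq S^i_t\subseteq G^i_{t-1}$. Since also $G^i_0=S^i_0=[d]$, we obtain
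$$S^i_t=G^i_{t-1}\quad\text{whenever step }t\text{ is quiet in }\sigma^i.\tag{2}$$

*Claim 3: There is a scope $X$ such that every group at every time $t\le T-1$ is a union of $X$-cells.*

Since $v$ has no $\bot$, every leaf $i$ lies in a cell contained in $S^i_T\subseteq G^i_{T-1}$. So each group at time $T-1$ is a union of cells. The group that contains $m_1$ therefore contains a filler $F^1_X$. By Claim 1, the other groups contain only $X$-cells. They are thus unions of $X$-cells, and so is the complement of their union. Groups at earlier times are unions of these groups, which proves the claim.

Fix this scope $X$. The leaves of an $X$-cell share their first $T-1$ entries, so they have the same $\tau$, the same $S_\tau$ and the same configurations. By (2) and Claim 3, their set $S_\tau$ is a union of $X$-cells. Hence $v$ is defined by the $X$-pattern $\pi$ in which each cell takes its symbol from its own final configuration.

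*Claim 4: The pattern $\pi$ is legal.*

In each history, the updates (u.1) precede the updates (u.2). Let $\pi_0$ be the $X$-pattern in which each cell takes its symbol from its own configuration just after its updates (u.1).

If one history has $S_t=[d]$, then by (f.2) all have $S_{t-1}=[d]$. So there is an index $l$ such that each of these configurations is $\alpha_l$ or $\alpha_{l+1}$. These two differ in at most one place, so $\pi_0$ is induced by one of them. In particular, $\pi_0$ is legal and has no $\diamond$. If no update (u.2) occurs, then $\pi=\pi_0$ and we are done.

Otherwise let $t$ be the earliest step at which (u.2) occurs, say in $\sigma^i$, and put $S=S^i_t$. By (2), $S$ is a group at time $t-1$. It contains both markers, and so it contains both fillers of $X$. Its leaves share their first $t-1$ entries, the last of which is $S\ne[d]$. They have therefore all made the same updates (u.1), and so the fillers have symbols $(1,0)$ in $\pi_0$.

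By (2), any update (u.2) at a step $t'\ge t$ is made by a leaf whose group at time $t'-1$ contains both markers. That group is a subset of $S$. Since $S\ne[d]$, some cell $R_x$ with $x\in X$ lies outside $S$, and this cell keeps its symbol from $\pi_0$.

Thus $\pi$ arises from $\pi_0$ by changing some symbols to $\diamond$, but not the symbol of $x$. This gives (l.2) and preserves (l.3). The symbols of the fillers lie in $\{1,\diamond\}\times\{0,\diamond\}$, which gives (l.1). The claim follows, and $f$ is sound. ∎

*Proof of Theorem 3.* Given a large $n$, put $d=n-1$. Choose $m=2^{\Theta(n)}$ small enough that Lemma 4 applies to formulas with up to $22m$ variables. By (g.2) and Lemma 3, there is a normal formula $\varphi$ with $N\le22m$ variables for which $\operatorname{dist}(\varphi)$ is finite and at least $2^{\Omega(\sqrt m)}$. By Lemma 4 and Theorem 2, the corresponding star has a local Nash protocol, and every such protocol takes
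$$T\ \ge\ \operatorname{dist}(\varphi)/N-1\ =\ 2^{2^{\Omega(n)}}$$
rounds. ∎

*Comment:* The delay occurs even when nobody misbehaves. Suppose the execution in which everyone conforms has irrevocably transferred all assets by round $T_0$. For the rule obtained in Theorem 2, every $y_{T_0}(R)$ is then all 1. So the same proof gives $\operatorname{dist}(\varphi)\le(T_0+1)N$.

## VI. PSPACE-Completeness

Let $\mathsf{StarNash}$ be the following decision problem. The input is a star, with all preference pairs of the hub listed. The question is whether it has a local Nash protocol.

**Theorem 4.** *$\mathsf{StarNash}$ is PSPACE-complete. It remains PSPACE-hard if the preferences are given by generators.*

*Proof.* For hardness, take an instance of the problem in (g.1). Apply Lemma 3, and then Lemma 4 with $d=92b+4=O(\log N)$. The hub's poset can be listed in polynomial time, and the list also yields a set of generators. By Theorem 2, the star has a local Nash protocol exactly when the two given solutions are connected.

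For membership, note that the input has size at least $4^d$. We describe a nondeterministic procedure $\mathrm{Gen}(S)$ whose possible results are the types of the roots of all finite rule trees with root label $S$.

The procedure guesses a terminal labeled $S$ and computes its type. It then repeats the following operation any number of times. It calls $\mathrm{Gen}(S')$ for every proper subset $S'$ of $S$. Using (1), it replaces the current type by that of a node whose child labeled $S$ has the current type and whose other children have the returned types.

In any rule tree with root label $S$, the nodes labeled $S$ form a single path. So induction on $|S|$ shows that the procedure produces exactly the required types. The recursion has at most $d+1$ levels, and each stores $O(2^d)$ types of $O(4^d)$ bits. The union in (1) can be enumerated with counters of size polynomial in $d$.

Run $\mathrm{Gen}([d])$, and accept if the resulting type satisfies (r.3). As in Lemma 2, unequal depths of terminals do not matter. This decides the problem in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem [9]. ∎

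*Comment:* For the same inputs, the existence of an atomic protocol is easy to decide. In a star, the only spanning subgraph that dominates $\mathcal D$ in the sense of [1, Theorem 3] is $\mathcal D$ itself. Some subgraph strictly dominates it exactly when a vector of $\{0,1\}^d$ is tempting, and this can be read from the input. So for local protocols on stars, weakening strong Nash equilibrium to Nash equilibrium turns a polynomial-time problem into a PSPACE-complete one.

## VII. Related Works

The closest work is that of Chan, Chrobak and Lesani [1], from which we take the model of preferences and the properties of protocols. Herlihy [2] introduced swap digraphs. Herlihy, Liskov and Shrira [3] emphasize that a party should need to interact only with the blockchains holding its incoming and outgoing assets. Clark, Georgiou, Poon and Chrobak [4] study protocols in which parties interact only through hashed time-lock contracts. In their model, paying something without receiving everything is always worse than NoDeal, and they show that safety and liveness then imply strong Nash equilibrium on strongly connected digraphs. Our lower bounds depend on the more general preferences of [1].

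Imoto, Sudo, Kakugawa and Masuzawa [5] let all parties communicate directly and use deadlines that depend on the number of signatures. That device goes back to the broadcast protocol of Dolev and Strong [6], and the positive half of Theorem 1 adapts it. The negative half adapts the classical argument for coordinated attack [7]. Letting a faulty party run several copies of an honest program is also a standard method, as in Fischer, Lynch and Merritt [10].

The way signed histories limit the hub to splitting the leaves into groups is the fork consistency of Mazières and Shasha [11]. A related guarantee appears in secure computation without authentication [12]. Alon, Naor, Omri and Stemmer [13] study secure computation among users who communicate through an untrusted server.

The results on solution graphs are due to Gopalan, Kolaitis, Maneva and Papadimitriou [8]. Naming many objects by incomparable subsets of a set of logarithmic size is a familiar tool in doubly exponential lower bounds; see, for example, [14]. Lemma 2 applies the usual pumping argument for tree automata.

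## VIII. Conclusion

Herlihy's protocol is not always a Nash equilibrium in swap systems. Among strongly connected digraphs, local protocols can provide that guarantee for all preferences exactly on those without a cut vertex. For stars, we characterized when a local Nash protocol exists, showed that the worst-case number of rounds is $2^{2^{\Theta(n)}}$, and proved that existence is PSPACE-complete for explicitly listed preferences.

Two questions remain. We do not have a characterization, or an upper bound on the number of rounds, for general swap systems with cut vertices. Also, our doubly exponential bound concerns exact equilibria. It would be interesting to know how many rounds are needed when a deviation may succeed with small probability, as in randomized coordinated attack [15].

## References

[1] E. Chan, M. Chrobak and M. Lesani. Cross-chain swaps with preferences. *IEEE CSF*, 2023. arXiv:2210.11791.

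[2] M. Herlihy. Atomic cross-chain swaps. *PODC*, 2018.

[3] M. Herlihy, B. Liskov and L. Shrira. Cross-chain deals and adversarial commerce. *PVLDB* 13(2):100–113, 2019.

[4] E. Clark, C. Georgiou, K. Poon and M. Chrobak. On HTLC-based protocols for multi-party cross-chain swaps. *ISAAC*, 2024. arXiv:2403.03906.

[5] S. Imoto, Y. Sudo, H. Kakugawa and T. Masuzawa. Atomic cross-chain swaps with improved space and local time complexity. arXiv:1905.09985, 2019.

[6] D. Dolev and H. R. Strong. Authenticated algorithms for Byzantine agreement. *SIAM J. Comput.* 12(4), 1983.

[7] J. Gray. Notes on data base operating systems. In *Operating Systems: An Advanced Course*, LNCS 60, 1978.

[8] P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.* 38(6), 2009. arXiv:cs/0609072.

[9] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4(2), 1970.

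[10] M. J. Fischer, N. A. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1(1), 1986.

[11] D. Mazières and D. Shasha. Building secure file systems out of Byzantine storage. *PODC*, 2002.

[12] B. Barak, R. Canetti, Y. Lindell, R. Pass and T. Rabin. Secure computation without authentication. *CRYPTO*, 2005.

[13] B. Alon, M. Naor, E. Omri and U. Stemmer. MPC for tech giants (GMPC): enabling Gulliver and the Lilliputians to cooperate amicably. arXiv:2207.05047, 2022.

[14] F. Foucaud, E. Galby, L. Khazaliya, S. Li, F. Mc Inerney, R. Sharma and P. Tale. Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover. *ICALP*, 2024.

[15] G. Varghese and N. A. Lynch. A tradeoff between safety and liveness for randomized coordinated attack. *Information and Computation* 128(1), 1996.
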